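# How Many Basis Functions Does the Thresholded Correlation Gaussian Process Need?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The thresholded correlation Gaussian process models the correlation between two imaging modalities by hard-thresholding a latent field, which is truncated to $L$ basis functions for computation. We bound $L$ from below for every basis fixed in advance, on a grid of $m$ voxels in dimension $d\ge2$ with known constant noise variances. Uniform approximation of two balls with unequal correlation strengths requires order $m^{1-1/d}$ functions, whereas $d+3$ suffice for equal strengths. For maps of bounded variation with a minimum effect size, order $m^{1-1/d}\log m$ is necessary and sufficient for correct signs and fixed uniform accuracy. When $L$ is at most a small multiple of $m$, the best worst-case $L_1$ error has order $L^{-1/d}$, even for three-valued maps. These bounds hold for any likelihood. For log-concave priors, at least order $\log m$ subjects, and two likelihoods that factor over voxels, the posterior needs more: uniform recovery of concentric balls requires order $m/\log m$ functions. With known subject effects, selection and $L_1$ consistency together, uniformly over the class, require order $m$, and this order is attained.

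*Key words and phrases:* Bayesian modeling; Karhunen–Loève expansion; Lower bound; Selection consistency; Thresholded Gaussian process.

## 1. Introduction

Studies that image the same subjects in two modalities often seek a map of where, and how strongly, the modalities are correlated. Li, Li and Kang (2024) model this map with the thresholded correlation Gaussian process (TCGP). A latent field is set to zero wherever its magnitude is below a threshold, and what remains determines the sign and strength of the correlation. The construction follows earlier thresholded priors (Shi and Kang, 2015; Kang, Reich and Staicu, 2018). For the full process, they state a large support property, posterior consistency and selection consistency. For computation, they keep only the leading $L$ terms of a Karhunen–Loève expansion.

How much of this theory can survive truncation, and would a better basis help? Linear approximation theory does not settle the question, because the threshold acts after the expansion. The field may vary freely within a band on the null region, and a smooth field can produce a sharp edge.

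In this article, we answer the question by bounds that hold for all bases, together with constructions that match them exactly or up to a logarithm. The main obstruction is that all regions share one threshold. A weak region holds the threshold down, and the basis itself must then supply part of the jump at the edge of a stronger region.

Earlier work falls into three groups. The first concerns Gaussian processes without a threshold. It includes limits on low-rank approximation (Stein, 2014; Burt, Rasmussen and van der Wilk, 2020) and lower bounds on posterior contraction (Castillo, 2008; Agapiou and Wang, 2024). The second concerns widths (Kashin, 1977; Pinkus, 1985). Its lower bounds for nonlinear families count sign patterns (Maiorov and Ratsaby, 1999), and counting cannot distinguish one correlation strength from two. Approximation outside an exceptional set is related to matrix rigidity (Malykhin, 2022). The third concerns the representation of sets by signs of linear expansions (Alon, Frankl and Rödl, 1985; Forster, 2002; Mao, 2012). Closest to our Theorem 1 is the bound for half-planes of Ahmed et al. (2024). We know of no previous lower bound for the TCGP that applies to every basis.

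We make three contributions, in the setting of Section 2. First, we determine the order of $L$ needed for large support over a bounded variation class. The optimal basis is polynomially smaller than the leading eigenbasis of a periodic Matérn kernel. The lower bound persists, up to a logarithm, for just two balls.

Second, we show that thresholding does not improve the $L_1$ rate $L^{-1/d}$ of block averaging, for any basis, once two strengths are present. With one strength, the faster rate $L^{-1/(d-1)}$ is possible.

Finally, we show that a prior can contain accurate maps that its posterior does not find. For log-concave priors and the two likelihoods in Assumption 2, no basis saves more than a logarithmic factor over one coefficient per voxel, if signs and strengths are to be recovered uniformly.

Section 2 sets up the truncated model, Section 3 states the results, and Section 4 discusses computation. Proofs follow the references. They use none of the theorems of Li, Li and Kang (2024).

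## 2. Truncated Spatially Varying Correlation Model

### 2.1 Model and basis truncation

For subjects $i=1,\dots,n$ and voxels $v\in\mathcal B_m$, the TCGP model is
$$
\begin{aligned}
Y_{1,i}(v)&=\sigma_+(v)E_{+,i}(v)+\sigma_-(v)E_{-,i}(v)+\varepsilon_{1,i}(v),\\
Y_{2,i}(v)&=\sigma_+(v)E_{+,i}(v)-\sigma_-(v)E_{-,i}(v)+\varepsilon_{2,i}(v).
\end{aligned}\tag{2.1}
$$
The subject effects $E_{\pm,i}$ are independent centered Gaussian fields with unit variance and arbitrary spatial correlation. The noises are independent $N(0,\tau_k^2)$, $k=1,2$. The prior sets $\sigma_\pm=\pm\xi\,I(\pm\xi>\omega)$ for a field $\xi$ and a threshold $\omega\ge0$. Truncation restricts $\xi$ to a space $V=\mathrm{span}(\psi_1,\dots,\psi_L)$ of dimension $L\geq 1$.

### 2.2 Equivalent model representation

In terms of the signed amplitude $\sigma=\sigma_+-\sigma_-$, the correlation map is
$$
\rho=H(\sigma),\qquad \sigma=\xi\,I(|\xi|>\omega),\qquad H(x)=\frac{x|x|}{\{(x^2+\tau_1^2)(x^2+\tau_2^2)\}^{1/2}}.\tag{2.2}
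$$
The function $H$ is odd, strictly increasing and Lipschitz, and $H'(x)>0$ for $x\ne0$. Let $\mathcal M(V)$ be the set of maps (2.2) with $\xi\in V$ and $\omega\ge0$.

Two remarks clarify the scope. First, the posterior lives on $\mathcal M(V)$ whatever the likelihood, prior and data. A lower bound on the distance to $\mathcal M(V)$ therefore bounds the error of every posterior draw. Second, we hold the noise variances fixed, as the definition of the TCGP does. If they vary freely by voxel, our bounds on $\mathcal M(V)$ still constrain $\sigma$, but $\rho$ could be fitted at the expense of the marginal variances.

## 3. Theory

### 3.1 Notations and definitions

**Assumption 1.** We have $d\ge2$, $N=2^J$ and $m=N^d$. The voxels $\mathcal B_m$ are the centers of the $m$ cubes of side $h=1/N$ that partition $[0,1]^d$. The constants $\tau_1,\tau_2>0$ are known, and $V$ does not depend on the data.

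This assumption is in force throughout. For a map $f$, write $\|f\|_1=m^{-1}\sum_v|f(v)|$ and $\|f\|_\infty=\max_v|f(v)|$. Unnormalized vector norms are written $|\cdot|_p$. Put
$$
d_p(\rho_0,V)=\inf_{\rho\in\mathcal M(V)}\|\rho-\rho_0\|_p .
$$
Fix $0<a<b$ and $M\ge5db$. The positive constants $c$ and $C$ depend only on $d,a,b,M,\tau_1,\tau_2$ and may change between lines. We take $m$ larger than such a constant.

**Definition 1.** The class $\Theta_m$ consists of the maps $\rho_0=H(\sigma_0)$ such that, at each voxel, $\sigma_0(v)=0$ or $a\le|\sigma_0(v)|\le b$, and
$$
\sum_{v\sim v'}|\sigma_0(v)-\sigma_0(v')|\le MN^{d-1},
$$
where the sum runs over neighboring pairs.

For suitable $a,b,M$, this class contains the grid values of any piecewise smooth map with Lipschitz boundaries whose nonzero magnitudes stay away from $0$ and $1$.

**Definition 2.** Let $D$ be the set of voxels within distance $0.1$ of $(1/8,\dots,1/8)$. For a set $R$ disjoint from $D$, let $\rho_R=H(b1_R-a1_D)$. The *two-ball maps* are $\rho_{y,u}=\rho_{B(y,u)}$, where
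$$
B(y,u)=\{v:|v-y|_2^2<u\},\qquad y\in[0.45,0.55]^d,\quad u\in[0.01,0.04].
$$

The two-ball maps belong to $\Theta_m$. Like the two-dimensional simulations of Li, Li and Kang (2024), they have positive and negative regions of constant but unequal amplitude.

### 3.2 Large support

A family with only $d+1$ parameters already forces $L$ to grow polynomially.

**Theorem 1.** *(Two Balls) There is a constant $\epsilon_0>0$ such that, for every $V$ and for $(y,u)$ uniformly distributed,*
$$
pr\{d_\infty(\rho_{y,u},V)<\epsilon_0\}\le CL/m^{1-1/d}.
$$

Thus if $L=o(m^{1-1/d})$, then for all but a vanishing fraction of balls the prior gives probability zero to a fixed uniform neighborhood of the truth. This is sharp up to a logarithm, and for the whole class the order is exact.

**Theorem 2.** *(Optimal Large Support)*

*(i) For $0<\epsilon<1$, there is a space $V$ with $L\le C\epsilon^{-2}m^{1-1/d}\log m$ having the following property. For every $\rho_0\in\Theta_m$, all $(\xi,\omega)$ in a nonempty open set satisfy $\mathrm{sgn}\,\rho=\mathrm{sgn}\,\rho_0$ and $\|\rho-\rho_0\|_\infty<\epsilon$.*

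*(ii) If every $\rho_0\in\Theta_m$ has the same signs as some member of $\mathcal M(V)$, then $L\ge cm^{1-1/d}\log m$.*

In part (i), Gaussian coefficients and a uniform prior for $\omega$ on $(a/4,a/2)$ give the open set positive probability. The basis is neither smooth nor stationary. Leading eigenfunctions can be much less efficient.

**Proposition 1.** *Let $V$ be spanned by the leading $L$ eigenfunctions of a stationary kernel on the unit torus whose Fourier coefficients are comparable to $(1+|k|_2^2)^{-s}$, $s>d/2$, as for a periodic Matérn kernel. If $L\le cm$, with $c$ depending also on the kernel, then $d_\infty(\rho_{y,u},V)\ge\epsilon_0$ for every $(y,u)$.*

### 3.3 Posterior consistency

Under $L_1$ loss, the field can take arbitrarily large values on a small set at little cost. No basis can profit from this.

**Theorem 3.** *(Optimal $L_1$ Error) For $1\le L\le cm$,*
$$
cL^{-1/d}\le\inf_{\dim V\le L}\ \sup_{\rho_0\in\Theta_m}d_1(\rho_0,V)\le CL^{-1/d}.
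$$
*The lower bound holds with the supremum restricted to the three-valued maps $\rho_R\in\Theta_m$.*

The conclusions of Theorems 1 and 3 both fail when there is only one strength.

**Proposition 2.** *(i) If $a=b$ in Definition 2, a space of dimension $d+3$ has $d_\infty(\rho_{y,u},V)=0$ for all $(y,u)$.*

*(ii) For every $L$, a space of dimension at most $L$ has $d_1(\rho_0,V)\le CL^{-1/(d-1)}$ for all $\rho_0\in\Theta_m$ with values in $\{0,H(b)\}$.*

We next ask whether the posterior can realize the saving in Theorem 2. This requires specifying the likelihood.

**Assumption 2.** The data follow (2.1) with true amplitude $\sigma_0$. The prior of $(\xi,\omega)$ has a log-concave density on $V\times[0,\infty)$. The posterior uses one of the following:

- **(C)** the likelihood conditional on the true subject effects;
- **(M)** the product over voxels of the marginal likelihood of the data at each voxel.

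Gaussian coefficients with a uniform threshold are log-concave. Likelihood (C) is the one that the Gibbs sampler uses to update $(\xi,\omega)$, evaluated at the true effects. Likelihood (M) is exact when the effects are spatially independent. Define the expected posterior probability of recovery by
$$
\pi_p(\rho_0,\epsilon)=\mathbb E_{\rho_0}\,pr\big(\mathrm{sgn}\,\rho=\mathrm{sgn}\,\rho_0,\ \|\rho-\rho_0\|_p\le\epsilon\mid Y\big).
$$

**Theorem 4.** *(Selection) Suppose Assumption 2 holds and $n\ge C\log m$. There are constants $\epsilon_0,\epsilon_1>0$ for which the following hold.*

*(i) For every $V$ and all strictly increasing sets $R_1\subset\dots\subset R_K$ disjoint from $D$,*
$$
\frac1K\sum_{k=1}^K\pi_\infty(\rho_{R_k},\epsilon_0)\le\frac{CL\log m}{K}.
$$

*(ii) Under (C), if $L\le cm$, then $\pi_1(\rho_0,\epsilon_1)\le2/3$ for some $\rho_0\in\Theta_m$.*

*(iii) Let $L=m$, with independent priors $\xi(v)\sim N(0,1)$ and $\omega\sim U(a/4,a/2)$. For each $\epsilon>0$ there is $C_\epsilon$ such that $n\ge C_\epsilon\log m$ implies $\pi_\infty(\rho_0,\epsilon)\ge1-2/m$ for all $\rho_0\in\Theta_m$.*

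For almost every center $y$, the voxels have distinct distances from $y$, so the balls $B(y,u)$ form a chain with $K\ge cm$. By part (i), most of these balls are not recovered if $L=o(m/\log m)$. This holds even if the basis was designed for that center, and however many subjects are observed.

## 4. Posterior Computation

Li, Li and Kang (2024) choose $L$ to retain a fixed share of the prior variance. For a fixed kernel, this number does not grow with $n$ or $m$, so by Theorem 3 the worst-case error does not vanish. To match the $n^{-1/2}$ error of voxelwise sample correlations over $\Theta_m$, any basis needs $L\ge c\min(m,n^{d/2})$. Under their condition $m\ge C_0n^d$, uniform large support needs $L$ of order at least $n^{d-1}$. Each Gibbs sweep updates all $L$ coefficients, so these bounds also limit the savings available from changing the basis.

Our constants are not explicit, and the results give no numerical verdict on their data analysis, where $L=540$ and $m=117{,}293$. Logarithmic gaps remain for balls in Theorems 1 and 4(i). Theorems 1–3 cover the full hierarchical posterior, but Theorem 4 does not cover joint integration over spatially correlated subject effects. That extension is open.

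## Supplementary Materials

Appendix A proves the theorems and propositions. Appendix B contains the lemmas that they use.

## A. Proofs

Fix a constant $0<\Delta\le\min(a,b-a)/4$ that is small enough for Lemma 4. Choose $\epsilon_0>0$ such that $|H(x)-H(s)|\le\epsilon_0$ implies $|x-s|\le\Delta$ for $s\in\{-a,0,b\}$. Write $P_U$ for orthogonal projection onto $U$, and $V'$ for the sum of $V$ and the constant functions.

### A.1 Proof of Theorem 1

We combine spectral duality, as in Forster (2002), with Fourier averaging over balls, as in Beck and Chen (1987).

*Step 1: a test function.* Let $\phi_0$ be smooth, odd, compactly supported and nonnegative on $(0,\infty)$, with $\int|\phi_0|=1$. Let $k$ be smooth and compactly supported, with $\int k=1$ and vanishing moments of orders $1,\dots,d$. Put $\phi_1=\phi_0*\{\lambda^{-1}k(\cdot/\lambda)\}$. Since $\int\phi_0=0$, we have $\int|\phi_1|\to0$ as $\lambda\to\infty$. With $g=(b-a)/4$, fix $\lambda$ so that
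$$
\Phi=g|\phi_0|-3b|\phi_1|
$$
has positive integral. The function $\phi=\phi_0-\phi_1$ satisfies $\hat\phi(s)=O(|s|^{d+1})$ at zero. For a constant $\Lambda\ge1$ to be chosen, define
$$
\delta=\Lambda h,\qquad t_v=(u-|v-y|_2^2)/\delta,\qquad W_{y,u}(v)=\phi(t_v).
$$

*Step 2: an approximable ball has a large projection.* Suppose $d_\infty(\rho_{y,u},V)<\epsilon_0$. By Lemma 1, some $f=\xi-(a+b)/2\in V'$ satisfies $f\ge g$ on $B(y,u)$, $f\le-g$ elsewhere, and $|f|\le3b$. Hence $\langle W_{y,u},f\rangle\ge\sum_v\Phi(t_v)$.

The function $x\mapsto\Phi\{(u-|x-y|_2^2)/\delta\}$ has Lipschitz constant $O(1/\delta)$, and the voxel cubes meeting its support have total volume $O(\delta)$. Comparing the sum with an integral and using polar coordinates gives, for large $m$,
$$
\frac1m\sum_v\Phi(t_v)=c_d\,\delta\int\Phi(t)(u-\delta t)^{d/2-1}dt+O(h)\ge c\delta-Ch .
$$
Here $c_d>0$, and $c,C$ do not depend on $\Lambda$. Fix $\Lambda\ge2C/c$. As $|f|_2\le3b\sqrt m$, we obtain
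$$
|P_{V'}W_{y,u}|_2^2\ge c\,mh^2.\tag{A.1}
$$

*Step 3: projections are small on average.* Let $|e|_2=1$. Plancherel's identity in $u$ gives
$$
\int_{\mathbb R}\langle e,W_{y,u}\rangle^2du=\frac\delta{2\pi}\int|\hat\phi(s)|^2\Big|\sum_v e(v)e^{-is|v|_2^2/\delta}e^{2is\,v\cdot y/\delta}\Big|^2ds .
$$
Write $v=h(z+\tfrac12\mathbf 1)$ with $z\in\mathbb Z^d$. Up to a factor of modulus one, the inner sum is a Fourier series in $y$ with period $T=\pi\Lambda/|s|$ in each coordinate. Its coefficients have Euclidean norm one, so its squared modulus integrates to $T^d$ over a period cube. Its integral over $[0.45,0.55]^d$ is thus at most $(1+T)^d$.

The function $|\hat\phi(s)|^2(1+\pi\Lambda/|s|)^d$ is integrable. Summing over an orthonormal basis of $V'$ therefore gives
$$
\iint|P_{V'}W_{y,u}|_2^2\,du\,dy\le C(L+1)h .
$$
By (A.1) and Markov's inequality, the probability in the theorem is at most $CL/(mh)$. ∎

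### A.2 Proof of Theorem 2

(i) We use the classical discretization method for widths (Pinkus, 1985) and the following theorem of Kashin (1977) and Garnaev and Gluskin (1984). For $1\le l\le q$, there is a subspace of $\mathbb R^q$ of dimension at most $l$ that lies within supremum distance $C\{\log(eq/l)/l\}^{1/2}|x|_2$ of every $x$.

Let $f=\sigma_0$, and let $f_j$ be its block averages from Lemma 2, so that $f_J=f$. Let $x_j\in\mathbb R^{2^{jd}}$ list the values of $f_j-f_{j-1}$ on the blocks of level $j$. Then $|x_j|_\infty\le2b$ and $|x_j|_1\le3M2^{j(d-1)}$. Hence $|x_j|_2^2\le C2^{j(d-1)}$.

Choose $\eta=c\epsilon<a/4$, and put $\eta_j=\eta\,2^{-(J-j)/4}/10$, so that $\sum_j\eta_j<\eta$. There is a space, not depending on $f$, of dimension at most $C\eta_j^{-2}2^{j(d-1)}\log m$ that approximates $x_j$ within $\eta_j$. If this dimension exceeds $2^{jd}$, use the whole space. Let $V$ be the sum of the corresponding spaces of block functions and the constants. Since $d\ge2$,
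$$
\dim V\le1+C\eta^{-2}\log m\sum_{j=1}^J2^{j(d-1)+(J-j)/2}\le C\epsilon^{-2}N^{d-1}\log m .
$$
The set defined by $\|\xi-\sigma_0\|_\infty<\eta$ and $a/4<\omega<a/2$ is open and nonempty. On it all signs are correct, and $\|\rho-\rho_0\|_\infty\le C\eta<\epsilon$.

(ii) This reduces to the known limit on neighborliness of symmetric polytopes (Linial and Novik, 2006), in the following form (Foucart and Rauhut, 2013, Theorems 4.5 and 10.11). Suppose that $|x_S|_1<|x_{S^c}|_1$ for all nonzero $x\in V^\perp$ and all $|S|\le2s$. Then $L\ge s\log\{m/(4s)\}/\log9$.

Take $2s=N^{d-1}$, and fix such $x$ and $S$. We may assume that $S$ is nonempty and that $x$ has no zeros on it. The amplitude $a\,\mathrm{sgn}(x)1_S$ defines a member of $\Theta_m$. If $(\xi,\omega)$ reproduces its signs, then
$$
0=\langle\xi,x\rangle>\omega|x_S|_1-\omega|x_{S^c}|_1 .
$$
Thus $\omega>0$ and $|x_S|_1<|x_{S^c}|_1$, as required. ∎

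### A.3 Proof of Proposition 1

The $L$th eigenvalue is at least $cL^{-2s/d}$, so all retained frequencies have size at most $K=CL^{1/d}$. Suppose $\|\rho-\rho_{y,u}\|_\infty\le\epsilon_0$. Restrict $\xi$ to a line of voxels that is parallel to an axis and meets the ball. The result is a trigonometric polynomial $p$ of degree at most $K$. By Lemma 1, $|p|\le2b$ at $N$ equally spaced points, and two adjacent values differ by at least $(b-a)/2$.

Bernstein's inequality gives $\sup|p'|\le2\pi K\sup|p|$. If $\pi Kh\le1/2$, it follows that $\sup|p|\le4b$. Adjacent values then differ by at most $8\pi bKh$, which is a contradiction for $L\le cm$. ∎

### A.4 Proof of Theorem 3

For the upper bound, take the largest $j$ with $2^{jd}\le L$. Let $\xi$ be the level-$j$ block average of $\sigma_0$, let $\omega=0$, and apply Lemma 2.

For the lower bound, let $\theta$ be a small constant and $A$ a large one. Let $N'$ be the least power of two with $q=(N'/2)^d\ge A(L+1)$. Then $N'\le N$ when $L\le cm$. Divide $[1/2,1]^d$ into $q$ cells of side $1/N'$. Let $S$ contain each cell independently with probability $p=1/N'$, and put $k=pq$.

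Let $R(S)$ consist of the voxels in the cells outside $S$. If $|S|\le2k$, the amplitude of $\rho_{R(S)}$ has variation at most $5dbN^{d-1}$, so this map belongs to $\Theta_m$. Suppose that each such map has an approximation $(\xi_S,\omega_S)$ with $L_1$ error at most $\theta p$. Denote the error at voxel $v$ by $e_S(v)$.

*Step 1: reduction to one voxel per cell.* Select the voxel in the same relative position in every cell. Averaged over positions, the sum of $e_S$ over the selected voxels is at most $N'^d\theta p=2^d\theta k$. Averaging also over $S$, we can fix a position such that, with probability at least $7/8$, either $|S|>2k$ or this sum is at most $2^{d+3}\theta k$.

Identify each cell with its selected voxel. Let $U\subset\mathbb R^q$ be the restriction of $V'$, and let $z=1_S-p$. For large $A$, Chebyshev's inequality gives $k/2\le|S|\le2k$ with probability at least $7/8$. We work on the intersection of these two events.

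*Step 2: removal of exceptional voxels.* Let $F$ be the set of selected voxels with $e_S>\epsilon_0$, so that $|F|\le C\theta k$. Define $f=b-\xi_S$ off $F$ and $f=0$ on $F$. Then $f\in U+\mathbb R^F$, where $\mathbb R^F$ denotes the vectors supported on $F$.

For small $\theta$, some voxel of $D$ has error at most $\epsilon_0$, and Lemma 1 applies. It gives $(b-a)/2\le f\le3b$ on $S\setminus F$. Off $S\cup F$ we have $|f|\le Ce_S\le C$, because $H'$ is bounded below near $b$. Consequently $|f|_2^2\le Ck$ and
$$
\langle f,z\rangle\ge(1-p)\frac{b-a}2\Big(\frac k2-|F|\Big)-C\theta k\ge ck .
$$
Therefore $|P_{U+\mathbb R^F}z|_2^2\ge c_1k$, where $c_1>0$ does not depend on $A$ or on the sufficiently small $\theta$.

*Step 3: contradiction.* Apply Lemma 3 with $\beta=c_1/2$, taking $\theta$ small and $A$ large. With probability at least $3/4$, the same squared projection is at most
$$
8p(L+1)+c_1k/2\le(8/A+c_1/2)k<c_1k .
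$$
The three events have a common point, which is a contradiction. Hence some map has $d_1\ge\theta p\ge cL^{-1/d}$. ∎

### A.5 Proof of Proposition 2

(i) Let $Q=[1/4,3/4]^d$. Take $\omega=b$ and
$$
\xi(v)=\{b+\delta(u-|v-y|_2^2)\}1_Q(v)-(b+\delta)1_D(v),
$$
and let $\delta\downarrow0$. These fields lie in the span of $1_D$, $1_Q$, $v_11_Q,\dots,v_d1_Q$ and $|v|_2^21_Q$.

(ii) Let $f=\sigma_0/b$ and $j\le J$. By Lemma 2 and averaging over $t\in(1/3,2/3)$, some set $R'=\{f_j>t\}$ separates at most $C2^{j(d-1)}$ pairs of adjacent blocks. Moreover, $\|1_{R'}-f\|_1\le3\|f_j-f\|_1\le C2^{-j}$.

Number the blocks along a fixed path that visits each once and moves between neighbors. Membership in $R'$ changes at most $C2^{j(d-1)}$ times along the path. As in Alon, Frankl and Rödl (1985), a polynomial $p$ of at most this degree in the block number is positive on $R'$ and negative elsewhere. Take $\xi=b+\delta p$ and $\omega=b$, and let $\delta\downarrow0$.

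It remains to choose the largest $j\le J$ that the dimension $L$ allows. The error is zero if $j=J$, and the claim is trivial for bounded $L$. ∎

### A.6 Proof of Theorem 4

Generate the data for all true maps from the same subject effects and noises. Write $Y^R$ for the data under $\rho_R$. We work on the event of Lemma 4, whose complement has probability at most $1/m$. We may assume $e^{-n}\le1/m$.

(i) Let $\mathcal A_R$ be the set of $(\xi,\omega)$ with correct signs and $\|\rho-\rho_R\|_\infty\le\epsilon_0$. It is defined by linear inequalities and is therefore convex. Call $R$ *recovered* if $pr(\mathcal A_R\mid Y^R)\ge e^{-n}$.

Suppose $R\subsetneq R'$ are both recovered, and let $T=R'\setminus R$. Lemmas 1 and 5 give $g=\xi'-\xi\in V$ with
$$
\sum_{v\in R}g(v)^2\le C|T|,\qquad g\ge(b-a)/2\ \text{ on }T,\qquad\|g\|_\infty\le4b.\tag{A.2}
$$
We now use the determinant argument for online leverage scores (Cohen, Musco and Pachocki, 2016). Let $\psi(v)\in\mathbb R^L$ list the values of an orthonormal basis of $V$, and define
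$$
G_R=m^{-1}I+\sum_{v\in R}\psi(v)\psi(v)^{\mathrm T}.
$$
By (A.2), the coefficient vector $w$ of $g$ satisfies $w^{\mathrm T}G_Rw\le C|T|$ and $w^{\mathrm T}(G_{R'}-G_R)w\ge c|T|$. Since also $G_{R'}\succeq G_R$, it follows that $\det G_{R'}\ge(1+c)\det G_R$.

All these matrices lie between $m^{-1}I$ and $2I$, so their determinants differ by a factor of at most $(2m)^L$. At most $CL\log m$ members of a chain are therefore recovered. Taking expectations bounds the average in the theorem by $CL(\log m)/K+2/m$. The last term is absorbed because $K\le m$.

(ii) Let $R$ be the set of voxels in $[1/2,1]^d$. With $\mathcal K$ as in Lemma 5, define for $x\in R$
$$
\mathcal A_x=\mathcal K_{R\setminus\{x\}}\cap\{\omega\le a+\Delta\},\qquad
\mathcal A'_x=\mathcal K_R\cap\{|\xi(x)-b|\le\Delta\}.
$$
Suppose $pr(\mathcal A_x\mid Y^{R\setminus\{x\}})$ and $pr(\mathcal A'_x\mid Y^R)$ are both at least $e^{-n}$. Lemma 5 gives $g\in V$ with $g(x)\ge(b-a)/2$ and $\sum_{R\setminus\{x\}}g^2\le C$. Thus $g(x)^2\ge c\sum_Rg^2$, so the $x$th diagonal entry of the projection onto $V|_R$ is at least $c$. That projection has trace at most $L$, so there are at most $CL$ such voxels. Hence
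$$
\frac1{|R|}\sum_{x\in R}\mathbb E\big\{pr(\mathcal A_x\mid Y^{R\setminus\{x\}})+pr(\mathcal A'_x\mid Y^R)\big\}\le1+CL/m.\tag{A.3}
$$

For small $\epsilon_1$, an $L_1$ error of at most $\epsilon_1$ forces $\omega\le a+\Delta$, by Lemma 1. Under $\rho_R$, it also forces $|\xi(x)-b|\le\Delta$ for at least three quarters of the voxels $x\in R$. All the maps involved belong to $\Theta_m$. The left side of (A.3) is therefore at least $\frac74\inf_{\Theta_m}\pi_1(\rho_0,\epsilon_1)$. For $L\le cm$, this infimum is below $2/3$.

(iii) Choose $\eta<a/4$ such that an amplitude error below $\eta$ gives a correlation error below $\epsilon$. Since $\omega>a/4$, it also gives the correct sign. Take $\eta'$ from Lemma 4(c). Given $\omega$, the posterior is a product over voxels, and at each voxel the event $|\sigma(v)-\sigma_0(v)|\le\eta'$ has prior probability at least $c_\epsilon>0$. Thus $|\sigma(v)-\sigma_0(v)|\ge\eta$ has posterior probability at most $C_\epsilon e^{-c_\epsilon n}$. A union bound over voxels completes the proof. ∎

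## B. Additional Lemmas

**Lemma 1.** *Let the truth be $\rho_R$, and suppose some voxel of $D$ has error at most $\epsilon_0$. Then $\omega<a+\Delta$. At every voxel with error at most $\epsilon_0$, we have $|\xi(v)-b|\le\Delta$ if $v\in R$, and $|\xi(v)|\le a+\Delta$ otherwise.*

*Proof.* At such voxels $|\sigma-\sigma_0|\le\Delta$. If $\sigma_0\ne0$, then $\sigma\ne0$, so $\xi=\sigma$ and $|\xi|>\omega$. The voxel of $D$ therefore gives $\omega<a+\Delta$. If $\sigma_0=0$, then either $|\xi|\le\omega$ or $|\xi|=|\sigma|\le\Delta$. ∎

**Lemma 2.** *Suppose $\sum_{v\sim v'}|f(v)-f(v')|\le MN^{d-1}$. Let $f_j$ average $f$ over dyadic blocks of side $2^{-j}$. Then $\|f-f_j\|_1\le M2^{-j}$, and the absolute differences of $f_j$ between adjacent blocks sum to at most $M2^{j(d-1)}$.*

*Proof.* Put $s=N2^{-j}$. On a segment of $s$ voxels, the total absolute deviation from the mean is at most $s$ times the variation. Average one coordinate at a time. Each averaging is an $\ell_1$ contraction, so $|f-f_j|_1\le sMN^{d-1}$.

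The difference between two adjacent block means is an average of $s^d$ telescoping sums of neighbor differences. Each neighboring pair occurs at most $s$ times overall, which gives the bound $s^{1-d}MN^{d-1}$. ∎

**Lemma 3.** *For every $\beta>0$ there are $\theta_0,k_0>0$ with the following property. Let $z\in\mathbb R^q$ have independent centered Bernoulli$(p)$ entries, with $p\le1/4$ and $k=pq\ge k_0$. For any subspace $U$, with probability at least $3/4$,*
$$
|P_{U+\mathbb R^F}z|_2^2\le8p\dim U+\beta k\qquad\text{for all }F\text{ with }|F|\le\theta_0k .
$$

*Proof.* By Markov's inequality, $|P_Uz|_2^2\le8p\dim U$ with probability at least $7/8$. It suffices to treat $|F|=r=\lfloor\theta_0k\rfloor$. The orthogonal complement $U_F$ of $U$ in $U+\mathbb R^F$ has dimension at most $r$.

The inequality of Kearns and Saul (1998), proved in Berend and Kontorovich (2013), states that
$$
\log\mathbb Ee^{tz_i}\le\frac{(1-2p)t^2}{4\log\{(1-p)/p\}}\qquad(t\in\mathbb R).
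$$
For a unit vector $w$ and $t>0$, it yields $pr(\langle w,z\rangle>t)\le\exp\{-t^2\log(1/p)/2\}$. The unit sphere of $U_F$ has a $1/2$-net of at most $5^r$ points, and $|P_{U_F}z|_2$ is at most twice the maximum of $\langle w,z\rangle$ over this net. Hence
$$
pr\Big(\max_F|P_{U_F}z|_2^2>\beta k\Big)\le(5eq/r)^r\exp\{-\beta k\log(1/p)/8\}.
$$
The logarithm of the first factor is at most $\theta_0k\log\{5e/(\theta_0p)\}$. For small $\theta_0$, this is at most $\beta k\log(1/p)/16$. The probability is then below $1/8$ for large $k_0$. ∎

For either likelihood in Assumption 2, let $\exp\{-n\ell_v^s(x)\}$ be the factor of voxel $v$ at amplitude $x$, when the true amplitude there is $s$.

**Lemma 4.** *If $\Delta$ is small enough and $n\ge C\log m$, then with probability at least $1-1/m$ the following hold for all $v$ and all $s$ with $s=0$ or $a\le|s|\le b$.*

*(a) $|\ell_v^s(x)-\ell_v^s(0)|\le C$ for $|x|\le2b$.*

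*(b) If $s\ne0$, then $(\ell_v^s)''\ge c$ on $[s-\Delta,s+\Delta]$. Under (C), this holds on the whole open half-line containing $s$.*

*(c) Given $\eta>0$, there are $\eta',c_\eta>0$ such that $\ell_v^s(x)\ge\ell_v^s(x')+c_\eta$ whenever $|x-s|\ge\eta$ and $|x'-s|\le\eta'$. Here the constant in $n\ge C\log m$ depends on $\eta$.*

*Proof.* Fix a small $\zeta>0$. By Bernstein's inequality and a union bound, with the stated probability every sample second moment of $(E_+,E_-,\varepsilon_1,\varepsilon_2)(v)$, at every voxel, is within $\zeta$ of its mean.

Under (C), $\ell_v^s$ is quadratic on each half-line, with second derivative $(\tau_1^{-2}+\tau_2^{-2})n^{-1}\sum_iE_{\pm,i}(v)^2$. Expanding the squares gives
$$
c|x-s|^2-C\zeta|x-s|\le\ell_v^s(x)-\ell_v^s(s)\le C|x-s|^2+C\zeta|x-s| .
$$
All three claims follow.

Under (M), let $\Sigma_x$ be the $2\times2$ covariance matrix at amplitude $x$. Up to a term free of $x$, $\ell_v^s(x)$ equals the Kullback–Leibler divergence of $N(0,\Sigma_s)$ from $N(0,\Sigma_x)$ plus $\frac12\mathrm{tr}\{\Sigma_x^{-1}(\hat\Sigma-\Sigma_s)\}$, where $\hat\Sigma$ is the sample second-moment matrix. The divergence is continuous, vanishes only at $x=s$, and tends to infinity with $|x|$. At $x=s\ne0$, its second derivative is the Fisher information, which is positive. The trace term is $O(\zeta)$ uniformly in $x$, and so is its second derivative near $s\ne0$. Compactness of the range of $s$ gives the claims. ∎

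**Lemma 5.** *Let*
$$
\mathcal K_R=\{(\xi,\omega):\ \xi>\omega\text{ on }R,\ \ \xi<-\omega\text{ on }D,\ \ |\xi|\le\omega\text{ elsewhere}\}.
$$
*Let $R\subsetneq R'$ be disjoint from $D$, and put $T=R'\setminus R$. Let $\mathcal A\subset\mathcal K_R$ and $\mathcal A'\subset\mathcal K_{R'}$ be convex sets on which $|\xi(v)|\le2b$ for all $v\in T$. Under (M), suppose also that on both sets $\xi$ is within $\Delta$ of the true amplitude on $R\cup D$.*

*On the event of Lemma 4, if $pr(\mathcal A\mid Y^R)$ and $pr(\mathcal A'\mid Y^{R'})$ are both at least $e^{-n}$, then some $(\xi,\omega)\in\mathcal A$ and $(\xi',\omega')\in\mathcal A'$ satisfy*
$$
\sum_{v\in R}\{\xi(v)-\xi'(v)\}^2\le C|T| .
$$

*Proof.* Let $\Gamma$ be the infimum of this sum, and let $\mathcal A''=(\mathcal A+\mathcal A')/2$. Define
$$
F(\xi)=\sum_{v\in R}\ell_v^b\{\xi(v)\}+\sum_{v\in D}\ell_v^{-a}\{\xi(v)\},
$$
and let $\mu$ be the finite measure with density $e^{-nF}$ relative to the prior.

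Off $T$, the sets $\mathcal K_R$ and $\mathcal K_{R'}$ impose the same linear inequalities, so $\mathcal A''$ satisfies them too. By Lemma 4(a), on $\mathcal A\cup\mathcal A'\cup\mathcal A''$ the likelihood of each data set equals a constant times $e^{-nF}$, within a factor $e^{\pm Cn|T|}$. Since $\mathcal A''$ has posterior probability at most one, the hypotheses give
$$
\mu(\mathcal A'')\le e^{Cn|T|}\min\{\mu(\mathcal A),\mu(\mathcal A')\},\qquad\mu(\mathcal A)\mu(\mathcal A')>0.\tag{B.1}
$$

By Lemma 4(b), any two points of $\mathcal A$ and $\mathcal A'$ satisfy
$$
F\{(\xi+\xi')/2\}\le\{F(\xi)+F(\xi')\}/2-c\Gamma .
$$
The Prékopa–Leindler inequality states that nonnegative measurable functions with $f''\{(x+x')/2\}\ge\{f(x)f'(x')\}^{1/2}$ for all $x,x'$ satisfy $\int f''\ge(\int f\int f')^{1/2}$; the primes here are labels. Following Maurey (1991), apply it to the density of $\mu$ restricted to $\mathcal A$ and to $\mathcal A'$, and to $e^{-cn\Gamma}$ times the density restricted to $\mathcal A''$. Log-concavity of the prior verifies the hypothesis, and therefore
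$$
\mu(\mathcal A'')\ge e^{cn\Gamma}\{\mu(\mathcal A)\mu(\mathcal A')\}^{1/2}.
$$
Together with (B.1), this gives $\Gamma\le C|T|$. ∎
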